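# Universality of the max-margin landscape of deep ReLU networks under neuron splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuron splitting embeds the Karush–Kuhn–Tucker (KKT) points of the max-margin problem of a homogeneous network into those of every wider network. We determine how much of the surrounding landscape can survive this embedding. For scalar-output ReLU networks of depth $L\ge3$, the answer is governed by the constant $\kappa_L=2^{1-L/2}$.

Our main result is a **universality theorem**. Every continuous function from a cube to $[\kappa_L,1]$ is, to arbitrary accuracy, a profile of the normalized margin. This holds on an open set of datasets and at all sufficiently large widths simultaneously. The constant is optimal at every depth: after the width is doubled, the set of networks with margin at least $\gamma$ contracts to a point through networks with margin at least $\kappa_L\gamma$.

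Consequently, margin superlevel sets can contain the topology of any finite complex, and the worst barriers at unlimited width are exponential in the depth. There are also arbitrarily suboptimal KKT points that remain local optima under every splitting. They trap gradient flow from a neighborhood whose size is independent of the width.

## 1 Introduction

Gradient flow on a homogeneous classifier, once it fits the data, approaches KKT directions of a minimum-norm max-margin problem [Lyu and Li, 2020; Ji and Telgarsky, 2020]. These directions can be far from optimal [Vardi et al., 2022]. Overparameterization is the usual proposed remedy, so it matters how the problem changes with the width.

Zhang, Zhang and Luo [2025] introduced the KKT point embedding principle. An isometric splitting of neurons maps KKT points and training trajectories of a narrow network to those of a wide one. A wide network therefore inherits every stationary point of its narrow counterparts. The principle does not say whether these points remain obstacles, since the new directions might turn each poor solution into a saddle. With two layers they do, because the infinite-width problem is convex. For deeper networks we ask: *which local optima, barriers and holes of the margin landscape can survive every splitting?*

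We find a sharp threshold. Within a factor $\kappa_L=2^{1-L/2}$ in margin, any landscape can survive. Across a wider range of margins, no topological feature survives. Our contributions are the following.

1. We prove that every continuous $F:[0,1]^k\to[\kappa_L,1]$ is realized by the normalized margin at all large widths at once, and that no smaller constant has this property (Theorems 4.1 and 4.2). In particular, every finite complex is a homotopy retract of margin superlevel sets (Corollary 4.3).
2. We construct KKT points that are local optima after every splitting and attain any prescribed fraction of the optimal margin. The barrier around them matches a general bound, for every depth and every fraction (Theorem 4.4).
3. We show that these points confine gradient flow uniformly in the width. They also produce arbitrarily suboptimal local minima of the weight-decay objective (Theorem 5.1 and Corollary 5.2).

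The main step is an upper bound on the margin in terms of the singular values of the weight matrices. It holds at every width and is attained, up to a small error, by an explicit family of networks.

Sections 2 and 3 review earlier work and fix notation. Section 4 gives the static results, Section 5 treats training, and Section 6 concludes. The appendices contain the full proofs.

## 2 Related work

**Network embedding principles.** The study of critical points created by splitting goes back to Fukumizu and Amari [2000]. It was developed by Zhang et al. [2021] and Şimşek et al. [2021], and Ding et al. [2026] study the resulting plateaus for two layers. We use the norm-preserving splitting of Zhang, Zhang and Luo [2025]. Their results concern the image of the splitting map, whereas ours control the whole parameter space of the wider network.

**Implicit bias and optimality of KKT points.** Vardi et al. [2022] give fixed architectures in which gradient flow reaches arbitrarily suboptimal KKT points. Positive results use a two-layer or parallel structure [Haeffele and Vidal, 2017; Chizat and Bach, 2020; Kim et al., 2025]. Running two networks in parallel, as we do for Theorem 4.1, is a standard device [Haeffele and Vidal, 2017; Kuditipudi et al., 2019]. Our contribution is to prove that in the worst case no path does better.

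**Landscapes of wide networks.** Without a norm constraint, sufficient width connects sublevel sets under suitable assumptions on the activation [Nguyen, 2019]. Kuditipudi et al. [2019] construct disconnected minima on data chosen according to the width. Zimmermann et al. [2026] find local minima that persist under overparameterization for a two-layer teacher–student loss.

Closest to our setting, Jacot et al. [2022] reformulate deep $L^2$-regularized training as a partially convex problem, and use Carathéodory's theorem to show that its value stops improving at finite width. Lemma A.3 is a path version of that argument. In deep *linear* networks with vector outputs, weight decay induces a nonconvex Schatten penalty [Dai et al., 2021], and there are local minima of different ranks [Wang and Jacot, 2024]. Our use of rank as the obstruction comes from this picture. These works do not determine the height of the barriers or the landscapes that can occur. We use the word universality in the sense of Mnëv [1988].

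## 3 Preliminaries

**Basic notations.** We write $[n]=\{1,\dots,n\}$ and $\sigma(z)=z_+=\max(z,0)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The singular values of $W$ are $s_1(W)\ge s_2(W)\ge\cdots$, continued by zeros. A *gate* is a diagonal matrix with entries in $\{0,1\}$.

**Definition 3.1 (ReLU network).** A network of depth $L$ has parameters $\theta=(W_1,\dots,W_L)$ and scalar output
$$\Phi(\theta;x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)).$$
It has width $m$ if each hidden layer has $m$ neurons. We denote the unit sphere of this parameter space by $\mathbb S_m$. Unequal widths are covered by adding zero neurons. Unless stated otherwise, $L\ge3$.

**Definition 3.2 (Margin and max-margin problem).** For a dataset $\{(x_i,y_i)\}_{i=1}^n$ with $y_i\in\{\pm1\}$, put
$$q_{\min}(\theta)=\min_i y_i\Phi(\theta;x_i),\qquad \bar\gamma(\theta)=\frac{q_{\min}(\theta)}{\|\theta\|^L},\qquad \mathcal S_m(\gamma)=\{\theta\in\mathbb S_m:\bar\gamma(\theta)\ge\gamma\}.$$
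The problem $P_\Phi$ is to minimize $\frac12\|\theta\|^2$ subject to $y_i\Phi(\theta;x_i)\ge1$ for all $i$.

A local maximizer of $\bar\gamma$ with positive margin, rescaled so that $q_{\min}=1$, is a local minimizer of $P_\Phi$. It is a KKT point because $P_\Phi$ satisfies the Mangasarian–Fromovitz condition [Lyu and Li, 2020, Section 4.3]. In an *open set of datasets*, the size, dimension and labels are fixed, and the inputs range over a nonempty open set.

**Definition 3.3 (Splitting).** Following Zhang, Zhang and Luo [2025], replace a hidden neuron by several copies. Multiply the incoming and outgoing weights of copy $i$ by $c_i\ge0$, where $\sum_ic_i^2=1$. A *splitting* $T$ is a finite composition of such operations and permutations of neurons. Adding zero neurons is a special case.

Each operation replaces $(W_l,W_{l+1})$ by $(OW_l,W_{l+1}O^\top)$ with $O^\top O=I$. Splittings thus preserve the norm and the nonzero singular values of every layer. By homogeneity of $\sigma$, they also preserve the network function.

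## 4 The margin landscape under splitting: Static setting

### 4.1 A sharp universality theorem

For $\alpha,\beta>0$, define
$$\kappa_L=2^{1-L/2},\qquad B_L(\alpha,\beta)=\Big(\alpha^{-\frac2{L-2}}+\beta^{-\frac2{L-2}}\Big)^{-\frac{L-2}2}.$$
Note that $B_L(\gamma,\gamma)=\kappa_L\gamma$. We begin with what widening always achieves.

**Theorem 4.1 (Contraction by splitting).** Fix any dataset, and let $T:\mathbb S_m\to\mathbb S_{2m}$ split each neuron in two.

1. For $L\ge2$ and $\gamma>0$, the map $T:\mathcal S_m(\gamma)\to\mathcal S_{2m}(\kappa_L\gamma)$ is homotopic to a constant whenever its domain is nonempty.
2. If $\theta,\theta'\in\mathbb S_m$ have margins $\alpha,\beta>0$, then $T\theta$ and $T\theta'$ are joined by a path in $\mathcal S_{2m}(B_L(\alpha,\beta))$.

*Proof.* Move the norm gradually between two networks placed in parallel. See Appendix B.1. ∎

Since $\kappa_2=1$, the contraction loses nothing at depth two. The main theorem shows that at larger depths, the entire range left open by Theorem 4.1 can be filled arbitrarily.

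**Theorem 4.2 (Universality).** Let $Q=[0,1]^k$, let $F:Q\to[\kappa_L,1]$ be continuous, and let $\varepsilon>0$. There exist an open set of datasets, a width $m_0$, and continuous maps
$$\iota:Q\to\mathbb S_{m_0},\qquad \pi:\mathbb S_m\to Q\quad(m\ge1),$$
with $\pi\circ T=\pi$ for every splitting $T$, such that on each of these datasets:

1. $\bar\gamma(\theta)\le F(\pi(\theta))+\varepsilon$ for **every** width $m$ and every $\theta\in\mathbb S_m$;
2. $|\bar\gamma(\iota(p))-F(p)|\le\varepsilon$ and $\|\pi(\iota(p))-p\|_\infty\le\varepsilon$ for every $p\in Q$.

For every $L\ge3$, the statement is false if $\kappa_L$ is replaced by a smaller positive number.

*Proof.* We encode the points of a fine grid in $Q$ by singular value profiles and apply Proposition 4.6 below. Optimality of $\kappa_L$ follows from Theorem 4.1. See Appendix B.4. ∎

Thus $\pi$ gives every network a position in $Q$, and $F$ describes the best margin available at each position, up to the stated errors. Property 2 passes to $T\circ\iota$, so this description is the same at all widths $m\ge m_0$. The upper endpoint $1$ is only a normalization, since scaling the inputs scales all margins.

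### 4.2 Applications: topology and embedded KKT points

**Corollary 4.3 (Arbitrary topology at every width).** Let $Y$ be a finite simplicial complex, and let $\kappa_L<\gamma_0\le\gamma_1<1$. On an open set of datasets there are a width $m_0$ and continuous maps
$$i:Y\to\mathcal S_{m_0}(\gamma_1),\qquad R:\mathcal S_m(\gamma_0)\to Y\quad(m\ge m_0),$$
such that $R\circ T\circ i$ is homotopic to the identity for every splitting $T$. In particular, the homology of $Y$ is a direct summand of that of $\mathcal S_m(\gamma)$ for all $m\ge m_0$ and $\gamma\in[\gamma_0,\gamma_1]$.

*Proof.* Take $F=1$ on a copy of $Y$ and $F=\kappa_L$ away from it. See Appendix B.5. ∎

**Theorem 4.4 (Local optima that survive every splitting).** Let $0<\alpha\le1$, $B=B_L(\alpha,1)$ and $0<\varepsilon<(\alpha-B)/2$. There is an open set of datasets, each admitting a width $m^*$ and a network $\theta^*\in\mathbb S_{m^*}$ with the following properties.

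1. $|\bar\gamma(\theta^*)-\alpha|\le\varepsilon$, while the optimal margin at each width $m\ge m^*$ is within $\varepsilon$ of $1$.
2. For every splitting $T$, the network $T\theta^*$ is a local maximizer of $\bar\gamma$. After rescaling, it is a KKT point and a local minimizer of the wider max-margin problem.
3. Every path on the sphere from $T\theta^*$ to a network of larger margin contains a point of margin at most $B+\varepsilon$.

*Proof.* This is the case of two types in Proposition 4.6, combined with a width reduction. See Appendix B.6. ∎

By Theorem 4.1(2), the value $B$ cannot be lowered for any $\alpha$ or $L$. Small $\alpha$ gives arbitrarily poor local optima. For $\alpha$ near $1$, any improvement requires first losing a factor close to $2^{L/2-1}$ in margin.

### 4.3 The construction: from ReLU networks to singular values

The first step forces a ReLU network of any width to behave as a linear network shared between several tasks. Only its last hidden layer can respond to the task. A *task* is a finite nonempty set $\mathcal V\subset\mathbb R^d$ on which a linear functional should be positive.

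**Proposition 4.5 (Linearization).** Let $(\mathcal V_\omega)_{\omega\in\Omega}$ be finitely many tasks in $\mathbb R^d$, and let $\varepsilon>0$. Fix an architecture with input dimension $d$, and gates $G^\omega$ for its last hidden layer. There are a dataset in some $\mathbb R^{d'}$, $d'\ge d$, and a width $m_0$ with the following properties.

1. For every $m$ and $\theta\in\mathbb S_m$, there are gates $D_1,\dots,D_{L-2}$ and $(D^\omega)_{\omega\in\Omega}$ such that
$$\bar\gamma(\theta)\le W_LD^\omega Av+\varepsilon\qquad\text{for all }\omega\in\Omega,\ v\in\operatorname{conv}\mathcal V_\omega.$$
Here $A=W_{L-1}D_{L-2}W_{L-2}\cdots D_1W_1E$, and $E$ includes $\mathbb R^d$ as the first $d$ coordinates.
2. There is a continuous map $\theta\mapsto\theta'$ from the unit sphere of the fixed architecture to networks of width $m_0$ such that
$$\|\theta'-\theta\|\le\varepsilon,\qquad q_{\min}(\theta')=\min_\omega\min_{v\in\mathcal V_\omega}W_LG^\omega W_{L-1}\cdots W_1v.$$
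In the first expression, $\theta$ is padded with zeros.

*Proof.* We repeat the data along a moment curve, once for each hidden layer. See Appendix B.2. ∎

The second step chooses tasks that can be solved at several very different ranks. Its data are a set $[P]$ of *types*, heights $h_C>0$ for $C\in[P]$, and a nonempty family $\mathcal T$ of nonempty subsets of $[P]$. A *selector* is a function $f$ on $\mathcal T$ with $f(\tau)\in\tau$. For $\mu\in[0,1]^P$, define
$$\Gamma(\mu)=\min_{\tau\in\mathcal T}\Big(\sum_{C\in\tau}h_C^2\,\mu_C^{L-1}\Big)^{1/2}.$$

**Proposition 4.6 (Spectral model).** For every $\varepsilon>0$, there are an open set of datasets, a width $m_0$, and continuous splitting-invariant maps $\mu:\mathbb S_m\to[0,1]^P$ with $\sum_C\mu_C\le1$, such that:

1. $\bar\gamma(\theta)\le\Gamma(\mu(\theta))+\varepsilon$ for every $m$ and every $\theta\in\mathbb S_m$;
2. there is a continuous family $\theta_{\nu,t}\in\mathbb S_{m_0}$, indexed by probability vectors $\nu$ on types and $t$ on selectors, with
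$$\|\mu(\theta_{\nu,t})-\nu\|_1\le\varepsilon,\qquad \Big|\bar\gamma(\theta_{\nu,t})-\min_{\tau\in\mathcal T}\sum_f t_f\,h_{f(\tau)}\,\nu_{f(\tau)}^{(L-1)/2}\Big|\le\varepsilon.$$

*Proof.* The number $\mu_C$ is the share of the squared norm that lies in one band of singular values. See Appendix B.3. ∎

**Remark 4.7 (Two types).** Suppose the label appears both in a single coordinate and in one task-dependent coordinate of a large block. The first source needs weights of rank one. The second needs weights of high rank, because the lower layers cannot tell which coordinate matters. Weights suited to one source are almost useless for the other. A path between the two solutions must therefore divide its norm between them, and the resulting loss compounds over the layers.

## 5 Consequences for training dynamics

Let $\mathcal L(\theta)=\sum_ie^{-y_i\Phi(\theta;x_i)}$. A gradient flow trajectory is a locally absolutely continuous curve with $\dot\theta\in-\partial^\circ\mathcal L(\theta)$ almost everywhere, where $\partial^\circ$ is the Clarke subdifferential. The smoothed margin $\tilde\gamma(\theta)=\log(1/\mathcal L(\theta))/\|\theta\|^L$ satisfies
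$$\bar\gamma(\theta)-\|\theta\|^{-L}\log n\le\tilde\gamma(\theta)\le\bar\gamma(\theta).\tag{1}$$

We use Theorems 4.1 and 4.4 of Lyu and Li [2020]. They state that if $\mathcal L(\theta(0))<1$, then $\tilde\gamma(\theta(t))$ is nondecreasing, $\mathcal L(\theta(t))\to0$, and every limit point of $\theta(t)/\|\theta(t)\|$ is the direction of a KKT point of $P_\Phi$.

Trajectory preservation in Zhang, Zhang and Luo [2025] requires an exactly split initialization. The next result shows that a poor solution can persist after this symmetry is broken.

**Theorem 5.1 (Trapping uniformly in the width).** Take a dataset and $\theta^*$ from Theorem 4.4. There are $\delta,R_0>0$ such that the following holds for every splitting $T$, to any width. If
$$\|\eta(0)\|\ge R_0,\qquad \Big\|\frac{\eta(0)}{\|\eta(0)\|}-T\theta^*\Big\|\le\delta,$$
then every gradient flow trajectory from $\eta(0)$ satisfies $\mathcal L(\eta(t))\to0$ and
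$$\bar\gamma(\eta(t))\le\alpha+\varepsilon\qquad\text{for all }t\ge0.$$
All its limit directions are KKT directions of margin at most $\alpha+\varepsilon$.

*Proof.* Monotonicity of $\tilde\gamma$ prevents the trajectory from crossing the barrier. Uniqueness of trajectories is not needed. See Appendix C.1. ∎

**Corollary 5.2 (Weight decay).** For every $L\ge3$ and $H>1$, there is an open set of datasets, each admitting $\lambda_0>0$ and $m^*$ with the following property. For all $0<\lambda\le\lambda_0$ and all $m\ge m^*$, the objective $\mathcal L(\theta)+\lambda\|\theta\|^2$ has a local minimum whose value is at least $H$ times the global minimum.

*Proof.* As $\lambda\to0$, the minimum along a ray is determined by the margin of that ray, uniformly in the width. See Appendix C.2. ∎

## 6 Conclusion

The constant $2^{1-L/2}$ describes exactly how much widening is guaranteed to simplify the max-margin problem of a ReLU network. Splitting contracts every superlevel set at that cost in margin (Theorem 4.1). Within that factor, arbitrary landscapes persist at all widths (Theorem 4.2). Embedded KKT points can therefore remain obstacles to optimization however many neurons are added (Theorems 4.4 and 5.1).

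These are worst-case results, and they leave two questions.

- Our datasets form open sets, but they are very large and involve widely separated scales. Which conditions on the data force smaller barriers?
- Theorem 5.1 gives an open set of trapped initializations, but no width-independent bound on its probability under standard random initialization. Can such traps be reached with high probability?

## Appendix A. Mathematical preliminaries

We use two standard facts about singular values. Each $s_j$ is $1$-Lipschitz in the Frobenius norm. Horn's inequality states that
$$\prod_{j\le d}s_j(MM')\le\prod_{j\le d}s_j(M)\,s_j(M')\qquad\text{for all }d.$$

**Lemma A.1 (Uniform continuity).** At every width, moving each input by at most $\varepsilon$ changes $\bar\gamma$ by at most $\varepsilon$. For fixed data, $\bar\gamma$ is $(L\max_i\|x_i\|)$-Lipschitz on $\mathbb S_m$.

*Proof.* On $\mathbb S_m$ every layer has operator norm at most $1$, and $\sigma$ is $1$-Lipschitz. This gives the first claim. For the second, replace the layers one at a time. ∎

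**Lemma A.2 (A short image of the boundary of the cube).** If $M$ has $d$ columns, there is $u\in[-1,1]^d$, with some coordinate equal to $1$, such that
$$\|Mu\|\le\Big(\prod_{j\le d}s_j(M)\Big)^{1/d}.$$

*Proof.* If $M$ has a nontrivial kernel, rescale a kernel vector. Otherwise let $H=(M^\top M)^{-1}$, choose $i$ maximizing $H_{ii}$, and put $u=He_i/H_{ii}$. Then $u_i=1$ and $|u_j|\le\sqrt{H_{ii}H_{jj}}/H_{ii}\le1$. Also $\|Mu\|^2=1/H_{ii}$, and Hadamard's inequality gives $H_{ii}^d\ge\det H=\prod_js_j(M)^{-2}$. ∎

**Lemma A.3 (Width reduction along a path).** Every $\theta\in\mathbb S_m$ is joined, by a path of constant margin in $\mathbb S_m$, to a network with at most $(n+1)^{L-1}$ nonzero neurons in each hidden layer.

*Proof.* Treat the hidden layers from last to first. Suppose layer $l+1$ has at most $m'$ nonzero neurons, where $m'=1$ for the output. Multiply the incoming and outgoing weights of neuron $j$ in layer $l$ by $\sqrt{t_j}$, with $t_j\ge0$.

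The pre-activations of layer $l+1$ on the data, together with the squared norm of the affected weights, form at most $nm'+1$ linear functions of $t$. By Carathéodory's theorem for cones, some $t\ge0$ with at most $nm'+1$ nonzero entries gives the same values as $t=\mathbf 1$. Follow the segment between these two vectors. Since $nm'+1\le(n+1)m'$, the bound follows. ∎

**The lifting construction.** Let $(X_\omega)_{\omega\in\Omega}$ be finitely many finite sets of labelled points in the ball of radius $R>0$ in $\mathbb R^d$. Given $\varepsilon>0$, choose an integer
$$N\ge\max\{d+2,\ (d+1)R^2/\varepsilon^2\},$$
and partition $[N|\Omega|]$ into sets $I_\omega$ of size $N$. For $c\in I_\omega$, define
$$z_c=(c^2,\dots,c^{d+1}),\qquad \phi_c(x)=(x+Mz_c,\ M'c,\ M'e_\omega)\in\mathbb R^{d+1+|\Omega|}.$$
The scalars $M,M'$ are chosen below. The *lift* is the dataset of all $\phi_c(x)$ with $\omega\in\Omega$, $c\in I_\omega$ and $x\in X_\omega$, where $\phi_c(x)$ carries the label of $x$.

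Let $\Phi_r$ denote the network whose first $r$ hidden layers have the identity activation, so that $\Phi_0=\Phi$. Let $\Phi_r^G$ be $\Phi_r$ with the gate $G$ applied to the output of layer $r$.

**Lemma A.4 (Lifting one layer).** For sufficiently large $M$, the following hold.

1. Let $M'$ be arbitrary. Let $W$ be a matrix with $d+1+|\Omega|$ columns and any number of rows, let $U$ consist of its first $d$ columns, and let $b$ be a vector. For each $\omega$ there are $c\in I_\omega$, a gate $D$ and a vector $b'$ such that
$$\|\sigma(W\phi_c(x)+b)-DUx-b'\|\le\varepsilon\|U\|\qquad\text{whenever }\|x\|\le R.$$
2. Let $1\le r\le L-1$. Fix a compact set $\Theta$ of parameters of one architecture with input dimension $d$, and gates $G^\omega$ for layer $r$. For sufficiently large $M'$, there is a continuous map $\theta\mapsto\theta'$ from $\Theta$ to a larger architecture such that $\|\theta'-\theta\|\le\varepsilon$ and
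$$\Phi_{r-1}(\theta';\phi_c(x))=\Phi_r^{G^\omega}(\theta;x)\qquad(c\in I_\omega,\ x\in X_\omega).$$

*Proof of 1.* Vandermonde matrices at distinct nodes are invertible, and $[N|\Omega|]$ has finitely many subsets. Hence there is $K_0$ with the following property. If a polynomial of degree at most $d+1$ has absolute value at most $a$ at $d+2$ points of $[N|\Omega|]$, its coefficient vector has norm at most $K_0a$. Take $M>K_0R$.

Let $u_j$ be row $j$ of $U$. For $c\in I_\omega$, the $j$-th pre-activation is $u_j\cdot x+p_j(c)$, where
$$p_j(c)=M\,u_j\cdot z_c+a_jc+a_j'$$
and $a_j,a_j'$ do not depend on $c$. Call $j$ *cut* at $c$ if $|p_j(c)|\le R\|u_j\|$. The coefficient vector of $p_j$ has norm at least $M\|u_j\|$. So a row with $u_j\ne0$ is cut at no more than $d+1$ values of $c$. Averaging over $I_\omega$ gives a value of $c$ with
$$\sum_{j\text{ cut at }c}\|u_j\|^2\le\frac{d+1}N\|U\|^2.$$

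Put $b_j'=\sigma(p_j(c))$, and let $D_{jj}=1$ exactly when $p_j(c)>R\|u_j\|$. The error in coordinate $j$ is zero if $j$ is not cut, and at most $R\|u_j\|$ if it is. The choice of $N$ gives the claim.

*Proof of 2.* Put $M'=\rho^{-L}$ with $0<\rho<1$. Let $K$ bound the absolute values of all entries of $W_r\cdots W_1(x+Mz_c)$, over $\theta\in\Theta$, all $c$ and $\|x\|\le R$.

For $l<r$, replace $W_l$ by $\operatorname{diag}(W_l,\rho I_{1+|\Omega|})$. These layers are linear, so layer $r$ receives the additional input $\rho^{r-1-L}(c,e_\omega)$.

Give the old neurons of layer $r$ weights $\pm K\rho^{L-r+1}$ on the task coordinates. The sign on coordinate $\omega$ is positive exactly when $G^\omega$ keeps that neuron. After the ReLU, these neurons output
$$G^\omega\big(W_r\cdots W_1(x+Mz_c)+K\mathbf 1\big).$$

Add neurons $i\in[N|\Omega|]$ to layer $r$, with weights $\rho\,(1,(1-i)\mathbf 1)$ on the additional input. They output $\rho^{r-L}\sigma(c-i+1)$. The matrix $(\sigma(c-i+1))_{c,i}$ is triangular with unit diagonal. We can therefore choose their outgoing weights so that, for every $\omega$ and $c\in I_\omega$, they contribute
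$$-W_{r+1}G^\omega\big(MW_r\cdots W_1z_c+K\mathbf 1\big)$$
to layer $r+1$. These weights are continuous in $\theta$ and are $O(\rho^{L-r})$ uniformly on $\Theta$.

The pre-activation of layer $r+1$ is now $W_{r+1}G^\omega W_r\cdots W_1x$, as required. All new weights are $O(\rho)$, and their number is independent of $\rho$. Take $\rho$ small. ∎

## Appendix B. Proofs from Section 4

For $e>1$ and $a,b>0$, differentiation gives
$$\min_{0\le s\le1}\big(a(1-s)^e+bs^e\big)=\big(a^{-1/(e-1)}+b^{-1/(e-1)}\big)^{-(e-1)}.\tag{2}$$
The minimizer is unique and lies in $(0,1)$.

### B.1 Proof of Theorem 4.1

Let $\theta\oplus\theta'$ be the network that runs $\theta$ and $\theta'$ on the first and second copies of the neurons, and adds their outputs. Rotating each pair of splitting coefficients within the positive quadrant joins $T\theta$ to $\theta\oplus0$, and also to $0\oplus\theta$. These paths have constant norm and margin, and are continuous in $\theta$.

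If $\theta,\theta'$ have margins $\alpha,\beta$, the unit vector
$$\big(\sqrt{1-s}\,\theta\big)\oplus\big(\sqrt s\,\theta'\big),\qquad0\le s\le1,$$
has margin at least $(1-s)^{L/2}\alpha+s^{L/2}\beta$. Part 2 follows from (2). For part 1, fix $\theta'\in\mathcal S_m(\gamma)$, let $\theta$ vary, and use $(1-s)^{L/2}+s^{L/2}\ge\kappa_L$. ∎

### B.2 Proof of Proposition 4.5

Let $X_\omega$ consist of the points $yv$ with label $y$, for $v\in\mathcal V_\omega$ and $y=\pm1$. Let $X^{L-1}$ be the lift of this family. For $r=L-2,\dots,1$, let $X^r$ be the lift of the single set $X^{r+1}$. Every lift uses the tolerance $\varepsilon'=\varepsilon/L$. The dataset is $X^1$.

**Part 2.** Choose the constants of the lifts in the order just given. When forming $X^{L-1}$, apply Lemma A.4(2) with $r=L-1$, the gates $G^\omega$, and the unit sphere as $\Theta$. When forming $X^r$ for $r<L-1$, apply it with the identity gate and with the compact image of the preceding step as $\Theta$.

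Each step turns one more hidden layer into a ReLU layer. It preserves the outputs on corresponding points and moves the parameters by at most $\varepsilon'$. Finally, pad to a common width $m_0$.

**Part 1.** Fix $\theta\in\mathbb S_m$. Let $E_r$ include the ambient space of $X^r$ as the first coordinates of that of $X^1$. We claim that for each $r\le L-1$ there are a label-preserving map $\psi_r:X^r\to X^1$, gates $D_1,\dots,D_{r-1}$ and a vector $b_r$ with the following property. For all $x\in X^r$, the pre-activation of layer $r$ at $\psi_r(x)$ is within $(r-1)\varepsilon'$ of
$$A_rx+b_r,\qquad A_r=W_rD_{r-1}\cdots D_1W_1E_r.$$

For $r=1$, take the identity map and $b_1=0$. Given the claim for $r<L-1$, apply Lemma A.4(1) to $(A_r,b_r)$, noting that $\|A_r\|\le1$. This yields $c$, $D_r$ and $b'$. Put $\psi_{r+1}=\psi_r\circ\phi_c$ and $b_{r+1}=W_{r+1}b'$. Both $\sigma$ and $W_{r+1}$ are $1$-Lipschitz, so the error grows by at most $\varepsilon'$. This proves the claim.

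At $r=L-1$, apply Lemma A.4(1) separately for each $\omega$. We obtain a gate $D^\omega$, a scalar $b^\omega$ and a copy of $X_\omega$ inside the dataset. On this copy, the output at the point corresponding to $yv$ is within $\varepsilon$ of $yW_LD^\omega Av+b^\omega$. Multiply by $y$ and average over $y=\pm1$ to get
$$\bar\gamma(\theta)\le W_LD^\omega Av+\varepsilon.$$
The inequality extends to the convex hull by linearity. ∎

### B.3 Proof of Proposition 4.6

Write $e=(L-1)/2$. We first choose a small $\varepsilon_1\in(0,1)$, then the block sizes, and then a small $\varepsilon_2>0$.

**Step 1: block sizes and the invariant.** Put $d_0=0$. Choose positive integers $d_1<\dots<d_P$ successively so that $d_1+\dots+d_{C-1}\le\varepsilon_1d_C$ and
$$d_C^{\,e}\Big(\frac{x}{d_C-d_{C-1}}\Big)^{e(1-d_{C-1}/d_C)}\le x^e+\varepsilon_1\qquad(0\le x\le1).\tag{3}$$
This is possible because, with $d_{C-1}$ fixed, the left side converges uniformly to $x^e$ as $d_C\to\infty$.

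For $\theta\in\mathbb S_m$, let $S=\sum_{l<L}\|W_l\|^2$ and $S'=\max(S,1/3)$. Define
$$x_C=\frac1{L-1}\sum_{l<L}\ \sum_{d_{C-1}<j\le d_C}s_j(W_l)^2,\qquad \mu_C(\theta)=\frac{(L-1)x_C}{S'}.$$
Then $\mu$ is splitting-invariant and $\sum_C\mu_C\le1$. It is Lipschitz with a constant depending only on $L$ and $d_P$.

We also have $(1-S)\,(S'/(L-1))^{L-1}\le L^{-L}$. For $S\ge1/3$ this is the AM–GM inequality. For $S<1/3$ it follows from $(3(L-1))^{L-1}\ge(2L)^{L-1}\ge L^L$. Since $\|W_L\|^2=1-S$, we obtain
$$L^{L/2}\,\|W_L\|\,x_C^e\le\mu_C^e.\tag{4}$$

**Step 2: the tasks.** Let $\mathbb R^d=\bigoplus_C\mathbb R^{d_C}$ and $\Lambda_C=2L^{L/2}h_Cd_C^{\,e}$. A task is indexed by $\omega=(\tau,i,s)$. Here $\tau\in\mathcal T$, and for each $C\in\tau$ we have $i_C\in[d_C]$ and $s_C\in\{\pm1\}$. The set $\mathcal V_\omega$ consists of all vectors $v$ such that
$$v_C\in\Lambda_C\{\pm1\}^{d_C}\ \text{ and }\ v_{C,i_C}=s_C\Lambda_C\quad(C\in\tau),\qquad v_C=0\quad(C\notin\tau).$$
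Apply Proposition 4.5 with tolerance $\varepsilon_2$, using the architecture and gates of Step 4.

**Step 3: the upper bound.** Fix $\theta\in\mathbb S_m$. Take $A$ from Proposition 4.5(1), and let $A_C$ consist of its columns in block $C$. Lemma A.2 gives $u_C\in[-1,1]^{d_C}$ with $u_{C,i_C}=1$ for some $i_C$. Gates and coordinate inclusions have singular values at most $1$, so Horn's inequality gives
$$\|A_Cu_C\|^{d_C}\le\prod_{l<L}\prod_{j\le d_C}s_j(W_l)\le\Big(\frac{x_C}{d_C-d_{C-1}}\Big)^{e(d_C-d_{C-1})}.$$
In the last inequality, the factors with $j\le d_{C-1}$ are bounded by $1$, and AM–GM is applied to the squares of the others. By (3) and (4),
$$\tfrac12\|W_L\|\,\Lambda_C\|A_Cu_C\|\le h_C\big(\mu_C^e+L^{L/2}\varepsilon_1\big).\tag{5}$$

Fix $\tau\in\mathcal T$. Averaging over signs, choose $s$ such that $v=\sum_{C\in\tau}s_C\Lambda_Cu_C$ satisfies
$$\|Av\|^2\le\sum_{C\in\tau}\Lambda_C^2\|A_Cu_C\|^2.$$
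Let $\omega=(\tau,i,s)$ and $\omega'=(\tau,i,-s)$. Then $v\in\operatorname{conv}\mathcal V_\omega$ and $-v\in\operatorname{conv}\mathcal V_{\omega'}$. Averaging the two corresponding inequalities of Proposition 4.5(1) yields
$$\bar\gamma(\theta)\le\tfrac12W_L(D^\omega-D^{\omega'})Av+\varepsilon_2\le\tfrac12\|W_L\|\,\|Av\|+\varepsilon_2.$$
Using (5) and minimizing over $\tau$, we conclude that
$$\bar\gamma(\theta)\le\Gamma(\mu(\theta))+L^{L/2}\|h\|\,\varepsilon_1+\varepsilon_2.$$

**Step 4: the explicit networks.** Let $\Delta=\bigoplus_C\sqrt{\nu_C/d_C}\,I_{d_C}$, so that $\|\Delta\|=1$. Put
$$W_1=\dots=W_{L-2}=L^{-1/2}\Delta.$$
Index the last hidden layer by pairs $(f,\xi)$, where $f$ is a selector and $\xi\in\{\pm1\}^d$. Neuron $(f,\xi)$ has
$$\text{incoming weights }\sqrt{t_f2^{-d}/L}\;\xi^\top\Delta,\qquad\text{outgoing weight }\sqrt{t_f2^{-d}/L}.$$
Every layer has squared norm $1/L$, and the parameters are continuous in $(\nu,t)$.

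For $\omega=(\tau,i,s)$, let $G^\omega$ keep $(f,\xi)$ exactly when $\xi_{C,i_C}=s_C$, where $C=f(\tau)$. These gates do not depend on $(\nu,t)$. For fixed $f$, the sum of $2^{-d}\xi$ over the kept neurons equals $s_C/2$ in coordinate $(C,i_C)$ and zero elsewhere. Hence, for every $v\in\mathcal V_\omega$,
$$W_LG^\omega W_{L-1}\cdots W_1v=\sum_ft_f\,h_{f(\tau)}\,\nu_{f(\tau)}^e.\tag{6}$$

For every $l<L$ we have $W_l^\top W_l=\Delta^2/L$. Thus $\mu_1+\dots+\mu_C$ is the sum of the $d_C$ largest diagonal entries of $\Delta^2$. This sum is within $\varepsilon_1$ of $\nu_1+\dots+\nu_C$:

- For the upper bound, entries from later blocks contribute at most $d_C/d_{C+1}\le\varepsilon_1$. There are none when $C=P$.
- For the lower bound, take all entries of the earlier blocks and fill the remaining places from block $C$. This omits at most an $\varepsilon_1$ fraction of that block.

Therefore $\|\mu-\nu\|_1\le2P\varepsilon_1$.

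Apply the map of Proposition 4.5(2) to this network, and set $\theta_{\nu,t}=\theta'/\|\theta'\|$. As $\varepsilon_2\to0$, its margin converges uniformly to the minimum of (6) over $\tau$. The change in $\mu$ also tends uniformly to zero, because the Lipschitz constant of $\mu$ does not depend on the width or the input dimension.

Choose $\varepsilon_1$ and then $\varepsilon_2$ so that all errors in Steps 3 and 4 total at most $\varepsilon/2$. By Lemma A.1, both conclusions hold with error $\varepsilon$ when the inputs are moved by less than $\varepsilon/2$. ∎

### B.4 Proof of Theorem 4.2

Put $\varepsilon_1=\min(\varepsilon/3,1/4)$. All distances in $Q$ and $\mathbb Z^k$ are in the maximum norm.

**Step 1: constants and types.** Make the following choices in order.

- Choose $0<\delta\le\varepsilon_1$ so that $F$ varies by at most $\varepsilon_1$ over distances at most $2\delta$.
- Choose $0<\beta\le1/4$ with $(1/2+\beta)^{(L-2)/2}\le\kappa_L+\varepsilon_1$.
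- Choose an integer $\ell\ge2$ so that $J=\ell^k+1$ and $J'=(\ell+3)^k+4^k$ satisfy $(J/J')^{(L-1)/2}\ge1-\varepsilon_1$.
- Put $\zeta=\varepsilon_1^2J^{1-L}$, and choose an integer $g\ge4\ell/(\zeta\delta)$.

Let $V=\{0,\dots,g\}^k$. A *patch* is either a singleton in $V$, or a box $b+\{0,\dots,\ell-1\}^k$ with $b\in\mathbb Z^k$ that meets $V$. Every point of $V$ lies in exactly $J$ patches. For each patch $C$, fix a point $p_C\in(C\cap V)/g$. A *tiling* is a family of pairwise disjoint patches that covers $V$.

Apply Proposition 4.6 with tolerance $\varepsilon_1$. The types are the patches, $\mathcal T$ is the set of tilings, and $h_C=J^{(L-1)/2}F(p_C)$. Then
$$\Gamma(\mu)^2=\min_\tau\sum_{C\in\tau}F(p_C)^2(J\mu_C)^{L-1}.$$

**Step 2: a large margin forces concentration.** For $a\in V$, let $\mu[a]$ be the sum of $\mu_C$ over the patches with $\|p_C-a/g\|_\infty\le\delta$. We claim that
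$$\Gamma(\mu)\le\max_{a\in V}F(a/g)\,\mu[a]^{(L-2)/2}+\varepsilon_1.\tag{7}$$

Let $Z=\{a\in V:\mu_{\{a\}}>\zeta\}$, so that $|Z|\le1/\zeta$. Join two points of $Z$ when their distance is at most $2\ell$, and call the connected components *clusters*. Patches that meet different clusters are disjoint.

For a cluster $Z'$, let $w(Z')$ be the total $\mu$-mass of the patches meeting it, and let $F_{Z'}$ be the largest $F(p_C)$ among them. Then $\sum_{Z'}w(Z')\le1$.

The patches meeting $Z'$ fall into $J$ families: the singletons, and the boxes whose corner lies in each of the $\ell^k$ residue classes modulo $\ell$. Each family consists of disjoint patches and covers $Z'$. For each cluster, choose a family of mass at most $w(Z')/J$. Complete the chosen patches to a tiling with singletons, each of which has mass at most $\zeta$. This tiling gives
$$\Gamma(\mu)^2\le\sum_{Z'}F_{Z'}^2\,w(Z')^{L-1}+J^{L-1}\zeta^{L-2}\le\max_{Z'}F_{Z'}^2\,w(Z')^{L-2}+\varepsilon_1^2,$$
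where an empty maximum is zero.

The union of the patches meeting $Z'$ has diameter at most $2\ell/\zeta+2\ell\le g\delta$. Take $a=gp_C$ for a patch $C$ attaining $F_{Z'}$. Then $F_{Z'}=F(a/g)$ and $w(Z')\le\mu[a]$. This proves (7).

**Step 3: the map $\pi$.** For $\mu=\mu(\theta)$, put $\varphi_a=(\mu[a]-1/2)_+$ and
$$\pi(\theta)=\frac{\sum_{a\in V}\varphi_a\,a/g}{\max\big(\beta,\sum_{a\in V}\varphi_a\big)}\in Q.$$
This map is continuous and splitting-invariant.

If $\mu[a]$ and $\mu[a']$ both exceed $1/2$, some patch is counted in both, so $a/g$ and $a'/g$ are within $2\delta$. Consequently,
$$\mu[a]\ge\tfrac12+\beta\quad\Longrightarrow\quad\|\pi(\theta)-a/g\|_\infty\le2\delta.\tag{8}$$

Let $a$ attain the maximum in (7). If $\mu[a]<1/2+\beta$, then
$$\bar\gamma(\theta)\le\kappa_L+3\varepsilon_1\le F(\pi(\theta))+\varepsilon.$$
Otherwise (8) gives
$$\bar\gamma(\theta)\le F(a/g)+2\varepsilon_1\le F(\pi(\theta))+\varepsilon.$$
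This proves property 1.

**Step 4: the map $\iota$.** Each $a\in V$ defines a selector, which picks from each tiling the patch containing $a$. For $p\in Q$, give this selector the weight
$$t_a(p)=\prod_{i=1}^k(1-|gp_i-a_i|)_+.$$
These weights sum to $1$. Also put
$$\chi_C(p)=\max_{a\in C\cap V}\min\big\{1,(2-\|gp-a\|_\infty)_+\big\},\qquad \nu_C(p)=\frac{\chi_C(p)}{\sum_{C'}\chi_{C'}(p)}.$$

If $t_a(p)>0$, then $\chi_C(p)=1$ for all $J$ patches containing $a$. The lattice points at distance less than $2$ from $gp$ lie in a box with four points per side, and at most $J'$ patches meet this box. Hence $J\le\sum_C\chi_C\le J'$. In particular, $\iota(p)=\theta_{\nu(p),t(p)}$ is well defined and continuous.

Whenever $t_a(p)>0$ and $a\in C$, we have
$$(J\nu_C)^{(L-1)/2}\in[1-\varepsilon_1,1],\qquad|F(p_C)-F(p)|\le\varepsilon_1.$$
Proposition 4.6(2) now gives $|\bar\gamma(\iota(p))-F(p)|\le3\varepsilon_1\le\varepsilon$.

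Fix $a$ with $t_a(p)>0$. Every patch with $\nu_C>0$ has $p_C$ within $(\ell+2)/g\le\delta$ of $a/g$. So the network $\iota(p)$ has $\mu[a]\ge1-\varepsilon_1\ge1/2+\beta$. By (8),
$$\|\pi(\iota(p))-p\|_\infty\le2\delta+1/g\le\varepsilon.$$
This proves property 2.

**Step 5: optimality of $\kappa_L$.** Suppose the statement held with $0<c<\kappa_L$ in place of $\kappa_L$. Apply it to $F(p)=c+(1-c)|2p-1|$ on $[0,1]$, with $\varepsilon<1/2$. By Theorem 4.1, split copies of $\iota(0)$ and $\iota(1)$ are joined by a path of margin at least $\kappa_L(1-\varepsilon)$. Along this path, $\pi$ takes the value $1/2$, and there the margin is at most $c+\varepsilon$. This is a contradiction for small $\varepsilon$. ∎

### B.5 Proof of Corollary 4.3

Embed $Y$ as a polyhedron in the interior of a cube $Q$. It has an open neighborhood $O$ in the interior of $Q$ with a retraction $\varrho:O\to Y$. Choose a continuous $F:Q\to[\kappa_L,1]$ equal to $1$ on $Y$ and to $\kappa_L$ outside $O$. Apply Theorem 4.2 with
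$$\varepsilon<\min\{\gamma_0-\kappa_L,\ 1-\gamma_1,\ \operatorname{dist}_\infty(Y,Q\setminus O)\}.$$

Then $i=\iota|_Y$ takes values in $\mathcal S_{m_0}(\gamma_1)$, and $\pi(\mathcal S_m(\gamma_0))\subset O$. Put $R=\varrho\circ\pi$. For $p\in Y$, the segment from $p$ to $\pi(T\iota(p))=\pi(\iota(p))$ lies in $O$. Applying $\varrho$ to these segments gives the homotopy.

For $\gamma\in[\gamma_0,\gamma_1]$, the map $R\circ T\circ i$ factors through $\mathcal S_m(\gamma)$. This gives the statement on homology. ∎

### B.6 Proof of Theorem 4.4

Define $G(x)=(x^{L-1}+\alpha^2(1-x)^{L-1})^{1/2}$ on $[0,1]$. By (2), its minimum is $B$, attained at some $x^*\in(0,1)$. Convexity of $G^2$ gives $G\le\alpha$ on $[0,x^*]$ and $G\le1$ on $[0,1]$.

Apply Proposition 4.6 with two types, $h=(1,\alpha)$, $\mathcal T=\{\{1,2\}\}$ and tolerance $\min(\varepsilon,x^*/2)$. Since $\mu_2\le1-\mu_1$, we have $\bar\gamma\le G(\mu_1)+\varepsilon$ at every width. In particular,
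$$\mu_1(\theta)=x^*\quad\Longrightarrow\quad\bar\gamma(\theta)\le B+\varepsilon.\tag{9}$$

Taking $\nu=(1,0)$ and selecting type 1 gives a network of margin at least $1-\varepsilon$. Taking $\nu=(0,1)$ and selecting type 2 gives a network with $\mu_1<x^*$ and margin at least $\alpha-\varepsilon>B+\varepsilon$.

Let $m^*=\max\{m_0,(n+1)^{L-1}\}$. Let $\theta^*$ maximize $\bar\gamma$ on the compact set $\{\theta\in\mathbb S_{m^*}:\mu_1(\theta)\le x^*\}$. Part 1 follows, and (9) shows that $\mu_1(\theta^*)<x^*$.

We claim that, at every width,
$$\mu_1(\theta)\le x^*\quad\Longrightarrow\quad\bar\gamma(\theta)\le\bar\gamma(\theta^*).\tag{10}$$
Suppose that $\theta$ violates this. The path of Lemma A.3 starting at $\theta$ has constant margin greater than $B+\varepsilon$. By (9), it stays in $\{\mu_1<x^*\}$. After zero neurons are removed or added, its endpoint lies in $\mathbb S_{m^*}$. This contradicts the choice of $\theta^*$.

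Every $T\theta^*$ lies in the open set $\{\mu_1<x^*\}$, so (10) gives part 2. A path from $T\theta^*$ to a larger margin must reach $\{\mu_1>x^*\}$, so (9) gives part 3. ∎

## Appendix C. Proofs from Section 5

### C.1 Proof of Theorem 5.1

Let $b=\bar\gamma(\theta^*)-(B+\varepsilon)>0$. Choose $0<\delta<1$ and $R_0>0$ with
$$L\delta\max_i\|x_i\|\le b/3,\qquad R_0^{-L}\log n\le b/3.$$
Neither constant depends on the width.

By Lemma A.1, the margin is at least $\bar\gamma(\theta^*)-b/3$ along the shortest arc from $T\theta^*$ to $\eta(0)/\|\eta(0)\|$. By (9), the initial direction therefore has $\mu_1<x^*$. By (1),
$$\tilde\gamma(\eta(0))\ge B+\varepsilon+b/3>0,$$
so $\mathcal L(\eta(0))<1$ and the results of Lyu and Li apply. For all $t\ge0$,
$$\bar\gamma(\eta(t))\ge\tilde\gamma(\eta(t))\ge\tilde\gamma(\eta(0))>B+\varepsilon.$$

By (9), the normalized trajectory never meets $\{\mu_1=x^*\}$. Hence (10) gives $\bar\gamma(\eta(t))\le\bar\gamma(\theta^*)\le\alpha+\varepsilon$. The claims on the loss and the limit directions follow from the cited results and the continuity of $\bar\gamma$. ∎

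### C.2 Proof of Corollary 5.2

In Theorem 4.4, choose $\alpha$ and $\varepsilon$ so that $((1-\varepsilon)/(\alpha+\varepsilon))^{2/L}>H$. For $\gamma>0$ and $a\ge1$, define
$$\psi_\lambda(\gamma,a)=\min_{\rho\ge0}\big(ae^{-\gamma\rho^L}+\lambda\rho^2\big).$$
As $\lambda\to0$,
$$\psi_\lambda(\gamma,a)=(1+o(1))\,\lambda\Big(\frac{\log(1/\lambda)}\gamma\Big)^{2/L}.\tag{11}$$
For the upper bound, take $\gamma\rho^L=\log(1/\lambda)$. For the lower bound, fix $u\in(0,1)$. If $\gamma\rho^L\le(1-u)\log(1/\lambda)$, the first term is at least $\lambda^{1-u}$, which eventually exceeds the right side of (11). Otherwise use the second term, and then let $u\to0$.

Fix $m\ge m^*$, and let $\mathcal C$ be the closed cone over $\{\theta\in\mathbb S_m:\mu_1(\theta)\le x^*\}$. The objective is coercive, so it attains its minimum on $\mathcal C$. Recall that $e^{-q_{\min}}\le\mathcal L\le ne^{-q_{\min}}$.

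Using the ray through a split copy of $\theta^*$, this minimum is at most $\psi_\lambda(\alpha-\varepsilon,n)$. On the boundary of $\mathcal C$, (9) bounds the objective below by $\psi_\lambda(B+\varepsilon,1)$. By (11), the latter bound is strictly larger for small $\lambda$. The minimizer is therefore interior, and it is a local minimum of the unconstrained objective.

By (10), its value is at least $\psi_\lambda(\alpha+\varepsilon,1)$. The global minimum is at most $\psi_\lambda(1-\varepsilon,n)$. By (11), their ratio exceeds $H$ for small $\lambda$. None of these bounds depends on $m$. ∎
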